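# Which Architecture Is Optimal Under Communication Latency? Exact Variance Limits for Large Undirected Consensus Networks with Static Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the steady-state variance of noisy consensus under delayed, static, symmetric feedback, jointly over the communication graph and over gains of either sign. With at most $d\ge3$ links per agent, the minimum variance per agent tends to an explicit constant $F(d)$ as the network grows. Random $d$-regular graphs with one common gain attain this limit, and every asymptotically optimal design is locally a uniformly weighted regular tree. This holds in continuous and discrete time, for single integrators and for double integrators with a fixed derivative gain (at most one in discrete time).

For continuous-time single integrators, we also solve the problem in which only the total number of links is limited, provided that the average degree allowed exceeds an absolute constant, which we do not compute. The optimum is then the piecewise-linear interpolation of $F$. For the same agents, with a delay that is nondecreasing in the maximum degree, we give a necessary and sufficient condition for sparse control to outperform centralized control in the large-network limit.

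## I. Introduction

In a wireless network, each link added to a controller gives the agents more information, and also makes that information older. Ballotta, Jovanović, and Schenato [1] studied this conflict for noisy consensus. They let each agent communicate within $n$ hops of a given graph, optimized the gains for each $n$, and found numerically that sparse controllers can beat the centralized one. The parameter $n$ served to avoid a combinatorial search over graphs, so the best architecture overall remained unknown.

**Related work in control theory** provides the variance of a delayed single integrator [2]. For a fixed delay and unlimited links, the complete graph is optimal [3]. On a given graph, gain design is convex for delay-free discrete-time averaging [4] and for delayed continuous-time single integrators [1], [3]. Links are usually selected by greedy methods [3] or sparsity penalties [5]. The trade-off in [1] has also been observed for the convergence rate [6].

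**Related work in graph theory** concerns delay-free costs. With unit weights, the variance is proportional to the average effective resistance, and random regular graphs are approximately optimal [7]. Johnson and Walters [8] showed that they are not optimal at average degree three. For extreme eigenvalues, the regular tree is the benchmark in the Alon–Boppana theorem [9], and an approximate weighted version is proved in [10].

**Addressed Problem.** We keep the feedback law and the cost of [1] and optimize over all graphs. Three features separate this problem from the minimization of resistance.

- The cost is not monotone, because the variance diverges when an eigenvalue is too large as well as when it is too small.
- Odd cycles affect these two divergences in opposite ways, so it is not clear that cycles are harmful.
- Gains may be negative, which rules out a direct comparison of closed walks.

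**Original Contribution.** We determine the optimal large-network variance exactly under a degree budget (Theorem 1) and, for continuous-time single integrators, under a sufficiently large total link budget (Theorem 2). We are not aware of an earlier exact solution of either problem. We also prove convexity in the proportional gains for every delay. For discrete-time agents, [1] checked this one delay at a time, and for continuous-time double integrators it used an approximate model.

**Preview of Key Results.** Consider continuous-time single integrators whose delay is a nondecreasing function $f$ of the maximum degree. With $F$ computed for unit delay, the best variance per agent tends to

$$\inf_{d\ge3}\ f(d)\,F(d).$$

A factorization into latency and network terms was derived in [1] for a suboptimal controller on the ring. Here it holds for the optimum over all graphs. When the delay is proportional to the degree, three links per agent are optimal.

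**Paper Outline.** Section II states the problem and Section III expands the variance in partial fractions. Sections IV and V treat the two budgets, and Section VI optimizes the budget itself. Section VII concludes, and the longer proofs are in the Appendix.

## II. Problem Setup

There are $N$ agents with aggregate state $\bar x\in\mathbb R^N$. The consensus error is $\Omega\bar x$, where $\Omega=I-\mathbb 1\mathbb 1^\top/N$.

**Feedback Control.** The proportional input is $u_P(t)=-K\bar x(t-\tau)$, with $K=K^\top$ and $K\mathbb 1=0$. The gain between agents $u\ne v$ is $w_{uv}=-K_{uv}\in\mathbb R$, and a *link* is a pair with $w_{uv}\neq0$. We write $d_v$ for the number of links at $v$, and $\Delta(K)$ and $D(K)$ for the maximum and the average of the $d_v$.

**Agent Models.** We use the four models of [1], in continuous time (CT) and discrete time (DT). The noise $\zeta$ is white with identity covariance.

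| Model | Dynamics | Function $E$ | Range |
|---|---|---|---|
| CT single | $\dot{\bar x}=u_P+\zeta$ | $se^{s\tau}$ | $\tau>0$ |
| CT double | $\ddot{\bar x}=-\eta\dot{\bar x}+\eta u_P+\zeta$ | $s(1+s/\eta)e^{s\tau}$ | $\tau,\eta>0$ |
| DT single | $\bar x^+=\bar x+u_P+\zeta$ | $z^\tau(z-1)$ | $\tau=0,1,\dots$ |
| DT double | $\bar x^+=\bar x+\bar z,\ \ \bar z^+=(1-\eta)\bar z+\eta u_P+\zeta$ | $z^\tau(z-1)(z-1+\eta)/\eta$ | $\tau=0,1,\dots$; $0<\eta\le1$ |

An eigenvalue $\lambda$ of $K$ gives a mode with characteristic equation $E+\lambda=0$. Put $P(\omega)=E(i\omega)$ in CT and $P(\omega)=E(e^{i\omega})$ in DT.

Let $\sigma^2(K)=\lim_{t\to\infty}\mathbb E\|\Omega\bar x(t)\|^2$, multiplied by the constant $\eta^2$ for double integrators. Let $\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $K$ on $\mathbb 1^\perp$. If all these modes are stable, then

$$\sigma^2(K)=\sum_{j=2}^N\varphi(\lambda_j),\qquad \varphi(\lambda)=\frac1{2\pi}\int\frac{d\omega}{|P(\omega)+\lambda|^2},\tag{1}$$

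where the integral is over $\mathbb R$ in CT and over one period in DT. Otherwise $\sigma^2(K)=\infty$.

**Assumption 1 (Communication model).** Any two agents may be linked. All links have the same delay, which is determined either by $\Delta(K)$ or by $D(K)$.

The first case describes agents that serve their neighbors in turn. The second describes one channel shared by all links. A limit on the radio range would leave our lower bounds valid, but might prevent their attainment.

**Problem 1.** For a given delay, minimize $\sigma^2(K)$ subject to (a) $\Delta(K)\le d$, or (b) $D(K)\le D$.

Limits in $N$ are taken along even integers, so that regular graphs of every fixed degree exist.

## III. Stability and Variance of Delayed Agents

Let $0<\omega_1<\omega_2<\cdots$ be the frequencies at which $P$ is real, restricted to $(0,\pi]$ in DT. Define

$$p_0=0,\quad c_0=\tfrac12,\qquad p_j=-P(\omega_j),\quad c_j=\frac1{|\operatorname{Im}P'(\omega_j)|},\qquad b=p_1 .$$

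In DT, the coefficient belonging to $\omega_j=\pi$ is halved.

**Proposition 1 (Variance as a sum over phase crossovers).** In each model, $|p_j|\ge b>0$ for $j\ge1$, and a mode is stable if and only if $0<\lambda<b$. On this interval,

$$\varphi(\lambda)=\sum_{j\ge0}\frac{c_j}{|\lambda-p_j|}.\tag{2}$$

Moreover,

$$c_j\le c_0\ \ (j\ge2),\qquad c_1\ge c_0\exp\Big(\sum_{j\ge2}b^2/p_j^2\Big).\tag{3}$$

*Proof.* See Appendix A. Identity (2) is an instance of quadrature formulas of de Branges type [11], which we derive directly. ∎

**Corollary 1 (Convexity).** In each model, $\varphi$ is strictly convex on $(0,b)$, and $\sigma^2$ is convex in $K$.

*Proof.* Each term in (2) is strictly convex, and the trace of a convex function of a symmetric matrix is convex. ∎

From now on we index the terms of (2) by their poles $p$, so that $c_b=c_1$. Put $\epsilon_p=1$ for $p\le0$ and $\epsilon_p=-1$ for $p>0$. Then $|K-p|=\epsilon_pK+|p|I$ whenever the spectrum of $K$ lies in $[0,b]$.

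## IV. Control Design with a Degree Budget

### A. The Regular Tree

Let $A_n$ be the adjacency operator of the $n$-regular tree with root $o$, and set

$$\Phi_n(x,w)=[\varphi(xI-wA_n)]_{oo}.$$

Fix $d\ge3$, and put $q=d-1$ and $L=dI-A_d$. Define

$$F(d)=\min_{0<k<b/(d+2\sqrt q)}\Phi_d(dk,k),\tag{4}$$

and denote the minimizer by $k_d$. The objective is strictly convex, and Lemma 1 below shows that the minimum is attained.

The entry of $|kL-p|^{-1}$ between vertices at distance $i$ is

$$G_p(i)=\frac{|t_p|\,t_p^{\,i}}{k(1-t_p^2)},\qquad\text{where}\quad \frac1{t_p}+qt_p=d-\frac pk,\quad |t_p|<q^{-1/2},\tag{5}$$

as substitution shows. Hence $\Phi_d(dk,k)=\sum_pc_pG_p(0)$, and (4) is an explicit scalar problem. Rounded values for CT single integrators with $\tau=1$ are:

| $d$ | 3 | 4 | 5 | 6 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $k_d$ | 0.220 | 0.165 | 0.133 | 0.112 | 0.069 | 0 |
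| $F(d)$ | 2.48 | 2.05 | 1.89 | 1.81 | 1.68 | 1.53 |

### B. Optimal Architecture

**Theorem 1 (Degree budget).** Fix one of the four models and an integer $d\ge3$.

1. If every agent has at most $d$ links with positive gain, and any number with negative gain, then
$$\sigma^2(K)\ge F(d)\,(N-3\log_{d-1}N-9).$$
2. Let $K$ be $k_d$ times the Laplacian of a uniformly random $d$-regular graph. Then $\sigma^2(K)/N\to F(d)$ in probability.
3. Suppose that $\Delta(K_N)\le d$ and $\sigma^2(K_N)/N\to F(d)$. For every fixed $r$, all but $o(N)$ agents have the same $r$-neighborhood as in the $d$-regular tree. Also, $\sum_{\text{links}}(w_{uv}-k_d)^2=o(N)$.

We transplant the functions $G_p$ to the given graph as functions of distance, following the idea of radial test vectors in [9]. The poles cannot be treated one at a time, because their energies enter with opposite signs. We therefore study the combination

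$$H(i,j)=\sum_p\epsilon_pc_p\big(G_p(i)-G_p(j)\big)^2,\qquad k=k_d .$$

**Lemma 1 (Sign pattern).** The minimizer $k_d$ exists and satisfies $k_d<b/(2d)$. Furthermore, $\sum_{i\ge0}q^iH(i,i+1)=0$, and $H(i,j)\ge0$ whenever $\{i,j\}\ne\{0,1\}$.

*Proof.* See Appendix B, which uses (3). ∎

*Proof of Theorem 1.* **Part 1.** We may assume that $K$ is stabilizing. The links with positive gain then form a connected graph. Indeed, the indicator $g$ of a proper component would satisfy $g^\top Kg\le0$. Let $\delta$ be the distance in this graph, and put $g_{p,v}(u)=G_p(\delta(v,u))$.

For $p\neq0$, completing the square gives

$$[\,|K-p|^{-1}]_{vv}\ge 2G_p(0)-\epsilon_p\,g_{p,v}^\top Kg_{p,v}-|p|\,\|g_{p,v}\|^2 .\tag{6}$$

For $p=0$, the same bound holds for the pseudoinverse of $K$, with the extra term $-\frac2N\mathbb 1^\top g_{0,v}$ on the right. We multiply these bounds by $c_p$ and sum over $p$ and $v$.

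The energy terms combine into

$$\sum_{p,v}\epsilon_pc_p\,g_{p,v}^\top Kg_{p,v}=\sum_{\{u,u'\}}w_{uu'}\sum_vH\big(\delta(v,u),\delta(v,u')\big).$$

Every link contributes a nonpositive amount to this sum.

- If $w_{uu'}<0$, then $\delta(u,u')\ge2$. The pair $\{0,1\}$ never occurs, so the inner sum is nonnegative.
- If $w_{uu'}>0$, the two distances differ by at most one. The pair $\{0,1\}$ occurs exactly twice. The pair $\{i,i+1\}$ occurs at most $2q^i$ times, because a shortest path from the nearer endpoint avoids the other endpoint. By Lemma 1, the inner sum is at most $2\sum_iq^iH(i,i+1)=0$.

For the norm terms, spheres in the graph are no larger than spheres in the tree. Hence $\|g_{p,v}\|\le\|G_p\|$, where $G_p$ is viewed as a radial function on the tree. On the tree,

$$G_p(0)=\epsilon_pk_d\langle G_p,LG_p\rangle+|p|\,\|G_p\|^2 .$$

Summing with weights $c_p$ and using Lemma 1 gives $\sum_pc_p|p|\,\|G_p\|^2=F(d)$.

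Finally, we subtract the contribution of the eigenvector $\mathbb 1$ from each resolvent with $p\ne0$. This yields

$$\sigma^2(K)\ge NF(d)-\frac{2c_0}N\sum_v\mathbb 1^\top g_{0,v}-\sum_{p\ne0}\frac{c_p}{|p|}.$$

Since $t_0=1/q$, we have $\mathbb 1^\top g_{0,v}\le G_0(0)\big(2+\frac32\lceil\log_qN\rceil\big)$, and $c_0G_0(0)\le F(d)$. Since $|\lambda-p|\le2|p|$ for $p\ne0$ and $\lambda\in(0,b)$, the last sum is at most $2\min\varphi\le2F(d)$. Part 1 follows.

**Part 2.** By Friedman's theorem [12], for every $\varepsilon>0$, all nontrivial adjacency eigenvalues have modulus at most $2\sqrt q+\varepsilon$ with probability tending to one. Thus $\lambda_2,\dots,\lambda_N$ lie in a fixed compact subset of $(0,b)$. By [13], the empirical eigenvalue distribution converges in probability to the spectral measure of the tree at its root. Equation (1) gives the claim.

**Part 3.** The total slack in the proof of Part 1 must be $o(N)$. Since $G_b(i)\ne0$, the norm comparison shows that all but $o(N)$ agents have spheres of full size up to radius $r+1$. Their $r$-neighborhoods are therefore regular trees. The degree budget leaves no room there for negative gains.

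The slack in (6) for $p=b$ is at least $\|(bI-K)g_{b,v}-e_v\|^2/b$. When the neighborhood of $v$ is a regular tree, the entries of this residual at $v$ and at a neighbor $u$ are

$$(dk_d-K_{vv})\big(G_b(0)-G_b(1)\big)$$

and

$$(k_d-w_{uv})\big(G_b(2)-G_b(0)\big)+(dk_d-K_{uu})\big(G_b(1)-G_b(2)\big).$$

The entries of $K$ are bounded by $b$, so the exceptional agents contribute $o(N)$. The first expression gives $\sum_v(K_{vv}-dk_d)^2=o(N)$. The second then gives the claim about the gains. ∎

**Remark 1 (Multi-hop architectures).** In an $n$-hop graph with $n\ge2$, every agent lies on a triangle. By Part 3, such architectures of bounded degree are never asymptotically optimal for their degree, however their gains are tuned.

## V. Control Design with a Total Link Budget

In this section and the next, agents are CT single integrators. Rescaling time multiplies variances by $\tau$ and divides gains by $\tau$, so we take $\tau=1$. Then $b=\pi/2$ and, by [2],

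$$\varphi(\lambda)=\frac{1+\sin\lambda}{2\lambda\cos\lambda}.$$

The minimum $C_*\approx1.5319$ is attained at $\beta=\cos\beta\approx0.7391$. Appendix C shows that

$$F(d)=C_*\Big(1+\frac{\alpha_*}d+O(d^{-2})\Big),\qquad \alpha_*=\frac{1+\sin\beta}2\approx0.837 .\tag{7}$$

A total budget allows hubs, leaves, and arbitrary mixtures of degrees. The next theorem shows that, for large budgets, these bring no asymptotic advantage over regular graphs of the nearest integer degrees.

**Theorem 2 (Total budget).** There is an absolute constant $d_0$ such that, for CT single integrators, every integer $d\ge d_0$, and every real $D\in[d,d+1]$,

$$\lim_{N\to\infty}\ \min_{D(K)\le D}\frac{\sigma^2(K)}N=(d+1-D)F(d)+(D-d)F(d+1).$$

In every sequence of feasible designs attaining this limit, all but $o(N)$ agents have $d$ or $d+1$ links.

The proof replaces the constraint $K\mathbb 1=0$ with a penalty, which makes it possible to delete agents and argue by induction. The rooted networks of [8] are a related relaxation. For large $d$, define

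$$a=C_*^2,\qquad \gamma=F(d)-F(d+1)>0,\qquad y=2\sqrt{a\gamma},\qquad J=F(d)+\gamma d,$$

$$\psi(h)=\max\{0.9\,yh,\ 1.001\,yh\},\qquad \Gamma(n)=\gamma n-d^{-4}\,\mathbf 1_{\{n\ne d,\,d+1\}} .$$

**Proposition 2 (Penalized bound).** For all sufficiently large $d$, every real symmetric matrix $K$ of any size with spectrum in $(0,\pi/2)$ satisfies

$$\mathcal L(K):=\operatorname{tr}\varphi(K)+\sum_v\big[\Gamma(d_v)+\psi(h_v)-J\big]\ge0,\qquad h=K\mathbb 1 .$$

*Proof.* See Appendices C and D. ∎

*Proof of Theorem 2.* Let $K$ be stabilizing. Apply Proposition 2 to $(1-\varepsilon)K+\varepsilon\beta I$ with $\varepsilon=N^{-1/2}$. Moving $\lambda_2,\dots,\lambda_N$ towards $\beta$ does not increase their cost. The remaining eigenvalue and the penalties cost $O(\sqrt N)$. Hence

$$\frac{\sigma^2(K)}N\ge F(d)-\gamma\big(D(K)-d\big)+\frac{\#\{v:d_v\ne d,d+1\}}{d^4N}-O(N^{-1/2}).\tag{8}$$

This proves the lower bound and the statement about degrees.

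For integer $D$, Theorem 1 gives attainment. Otherwise, take two of its regular designs, of degrees $d$ and $d+1$, on $(d+1-D)N+o(N)$ and $(D-d)N+o(N)$ agents. Join them by a matching of $\lfloor\varepsilon N\rfloor$ links of gain $\varepsilon=N^{-1/3}$, choosing the sizes of the parts so that the budget is met. The matching moves each eigenvalue by at most $2\varepsilon$, so only $\lambda_2$ needs attention.

Write $x\perp\mathbb 1$ as a vector that is constant on each part, with gap $s$ between the two values, plus a vector $r$ with zero mean on each part. For a constant $c'>0$,

$$x^\top Kx\ge(c'-2\varepsilon)\|r\|^2+\tfrac12\varepsilon\lfloor\varepsilon N\rfloor s^2,\qquad \|x\|^2\le\|r\|^2+Ns^2 .$$

Thus $\varphi(\lambda_2)=O(\varepsilon^{-2})=o(N)$. ∎

## VI. The Centralized–Distributed Trade-off

We now let the delay depend on the architecture.

**Corollary 2 (Latency set by the maximum degree).** Consider CT single integrators with $\tau=f(\Delta(K))$. Let $f$ be positive and nondecreasing, with limit $f_\infty\le\infty$. Then

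$$\lim_{N\to\infty}\min_K\frac{\sigma^2(K)}N=\inf_{d\ge3}f(d)F(d).$$

This limit is strictly below that of the best all-to-all controller if and only if

$$f(d)F(d)<f_\infty C_*\quad\text{for some }d\ge3 .$$

*Proof.* Part 2 of Theorem 1 gives the upper bound. Part 1 gives the lower bound for $\Delta\ge3$, because its relative error is $O(\log N/N)$ uniformly in $d$.

If $\Delta\le2$, a stabilizing design is supported on a path or a cycle and has bounded normalized gains. Then $\lambda_2=O(N^{-2})$, so $\sigma^2/N\to\infty$.

The best all-to-all controller places all nonzero normalized eigenvalues at $\beta$. Its variance is $(N-1)f(N-1)C_*$. ∎

**Remark 2 (How fast the delay must grow).** Every unbounded $f$ makes centralized control suboptimal in the limit. By (7), so does every bounded $f$ with $\limsup_d\, d\,(1-f(d)/f_\infty)>\alpha_*$.

For $f(d)=\tau_0d$, the tabulated values give $3F(3)<\min\{4F(4),\,5C_*\}$. Since $F\ge C_*$, cubic graphs are optimal, with variance about $7.4\,\tau_0$ per agent.

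**Corollary 3 (Latency set by the total load).** Consider CT single integrators with $\tau=\tau_0(1+\varepsilon D(K))$. For every sufficiently small fixed $\varepsilon>0$,

$$\lim_{N\to\infty}\min_K\frac{\sigma^2(K)}N=\tau_0\min_{d\ge3}\,(1+\varepsilon d)F(d).$$

The limit is attained by regular graphs with uniform gains, of degree $d^*\sim\sqrt{\alpha_*/\varepsilon}$ as $\varepsilon\to0$.

*Proof.* By (7), the right-hand side tends to $\tau_0C_*$ as $\varepsilon\to0$, and its minimizers have the stated asymptotics.

By (8), designs with $D(K)\le d_0$ cost at least $\tau_0F(d_0)-o(1)$ per agent. Since $F(d_0)>C_*$, they are not optimal for small $\varepsilon$. The bound $\varphi\ge C_*$ excludes all $D(K)$ above a constant depending on $\varepsilon$.

On each remaining interval $[d,d+1]$, (8) bounds the cost from below, up to $o(1)$, by the product of an increasing and a decreasing affine function. This product is concave, so its minimum is at an endpoint. Theorem 1 attains the endpoint values. ∎

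## VII. Conclusion and Future Research

For static symmetric feedback with a degree budget, the joint choice of graph and gains in a large network reduces to the scalar problem (4). For CT single integrators, the same function solves the problem with a large total budget.

The proof of Theorem 2 does not cover small average degrees. Whether that theorem holds with $d_0=3$ remains open, as does its extension to the other agent models. Directed links and dynamic controllers are also outside our results.

## Appendix

### A. Proof of Proposition 1

**Magnitude and Phase.** Put $\chi=\omega$ in CT and $\chi=2\sin(\omega/2)$ in DT. Put $\ell=\tau+1$ for DT double integrators and $\ell=\tau$ otherwise. Then

$$P=i\chi\,e^{i\ell\omega}\cdot\varrho e^{i\xi},\qquad \varrho e^{i\xi}=\begin{cases}1+i\omega/\eta&\text{(CT)},\\ \cos\frac\omega2+i\big(\frac2\eta-1\big)\sin\frac\omega2&\text{(DT)}.\end{cases}$$

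For single integrators, read $\eta=\infty$ in CT and $\eta=1$ in DT.

For positive $\omega$, up to $\pi$ in DT, both $\varrho\ge1$ and $\xi\in[0,\pi/2]$ are nondecreasing. The phase $\vartheta=\pi/2+\ell\omega+\xi$ has positive derivative, and $\vartheta(\omega_j)=j\pi$.

Write $P=A+iB$, with $A$ and $B$ entire and real on $\mathbb R$. Then

$$p_j=(-1)^{j+1}|P(\omega_j)|,\qquad B'(\omega_j)=(-1)^j|P(\omega_j)|\,\vartheta'(\omega_j),\qquad B'(0)=1 .$$

In particular, $|p_j|/b\ge\chi_j/\chi_1\ge1$, where $\chi_j=\chi(\omega_j)$.

**Stability.** Small positive $\lambda$ is stabilizing, and small negative $\lambda$ is not. A root meets the stability boundary only when $\lambda$ equals some $p_j$. At such a crossing, with $z=e^s$ in DT, we have $ds/d\log|\lambda|=E/\partial_sE$, and $\operatorname{Re}(\partial_sE/E)=\vartheta'>0$. Roots therefore cross only outwards as $|\lambda|$ grows, and the stability interval is $(0,b)$.

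**Zeros of $B$.** All zeros of $B$ are real, and hence simple by the formulas above. In CT, a zero $\omega\ne0$ satisfies

$$(1+i\omega/\eta)e^{i\omega\tau}=-(1-i\omega/\eta)e^{-i\omega\tau},$$

and comparing moduli forces $\omega\in\mathbb R$. In DT, $B$ is a trigonometric polynomial of degree $\ell+1$, and the phase already accounts for $2\ell+2$ real zeros per period.

**Expansion.** For real $\omega$,

$$\frac1{|P+\lambda|^2}=\frac1{2iB}\Big(\frac1{A-iB+\lambda}-\frac1{A+iB+\lambda}\Big).$$

Indent the integration path slightly below the zeros of $B$. By stability, $A+iB+\lambda$ has no zeros in the closed lower half-plane, and $A-iB+\lambda$ has none in the closed upper half-plane. Close the contour upwards for the first term and downwards for the second.

In CT, both terms are $O(|\omega|^{-2})$ on the respective semicircles of radius $(m+\frac14)\pi/\tau$, as the integer $m$ tends to infinity. In DT, the vertical sides cancel and the terms vanish at infinity. The residue theorem gives

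$$\varphi(\lambda)=\frac12\sum_{B(\omega)=0}\frac1{(A(\omega)+\lambda)B'(\omega)},$$

where the sum is over one period in DT. Every term is positive, and pairing $\pm\omega_j$ gives (2).

**Coefficients.** For $j\ge2$ we have $\ell\omega_j\ge\pi$. Hence $|B'(\omega_j)|\ge\ell\chi_j\ge2$, so $c_j\le c_0$.

Hadamard's factorization gives $B=\omega\prod_j(1-\chi^2/\chi_j^2)$ in CT. In DT, $B=\sin\omega\prod_{j\le\ell}(1-\chi^2/\chi_j^2)$, and $\chi_{\ell+1}=2$. Differentiating at $\omega_1$ gives, in both cases,

$$\frac{c_1}{c_0}=\prod_{j\ge2}\Big(1-\frac{\chi_1^2}{\chi_j^2}\Big)^{-1}\ge\exp\Big(\sum_{j\ge2}\frac{b^2}{p_j^2}\Big).$$

If $\ell=0$, there are only two poles, and $c_1=c_0$ directly. ∎

### B. Proof of Lemma 1

For $k\le b/(2d)$, equation (5) gives $t_0=1/q$, $0<t_p<1/q$ for $p<0$, and $-1/q\le t_b\le t_p<0$ for $p>0$. Define

$$m_p=\frac{c_pt_p^2}{(1+t_p)^2(1-qt_p^2)},\qquad \nu=\sum_{p<0}\frac{c_p}{c_0}\,\frac{b^2}{4p^2}.$$

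By (3), $c_b\ge c_0e^{4\nu}$. For $p<0$ we have $t_p/(1+t_p)\le k/|p|\le b/(2d|p|)$. Since $m_0=c_0/(d^2(1-1/q))$, it follows that

$$\sum_{p\le0}m_p\le(1+\nu)m_0 .\tag{9}$$

**Stationarity.** With $H$ evaluated at a general $k$,

$$k^2H(i,i+1)=\sum_p\epsilon_pm_p(1-qt_p^2)\,t_p^{2i}.$$

Differentiating the resolvents gives

$$\partial_k\big[\Phi_d(dk,k)\big]=-\sum_p\epsilon_pc_p\langle G_p,LG_p\rangle=-d\sum_{i\ge0}q^iH(i,i+1)=-\frac d{k^2}\sum_p\epsilon_pm_p .$$

At $k=b/(2d)$ we have $t_b=-1/q$, so $m_b>(c_b/c_0)m_0\ge(1+\nu)m_0$. By (9), the derivative is positive there. The objective is strictly convex and diverges as $k\to0$. Hence $k_d\in(0,b/(2d))$, and at $k=k_d$,

$$\sum_p\epsilon_pm_p=0,\qquad \sum_iq^iH(i,i+1)=0 .\tag{10}$$

**Pairs $(0,j)$ with $j\ge2$.** For $p\le0$, using $t_p\le1/q\le1/2$,

$$k^2c_p\big(G_p(0)-G_p(j)\big)^2\ge c_pt_p^2\ge m_p(1+t_p)^2(1-t_p)\ge m_p .$$

For $p>0$, the same quantity is at most $k^2c_p(G_p(0)-G_p(1))^2\le m_p$. By (10), $H(0,j)\ge0$.

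**Pairs with $1\le i<j$.** Replacing $j$ with $i+1$ does not increase $|G_p(i)-G_p(j)|$ for $p\le0$, and does not decrease it for $p>0$. Put $r=|t_b|\le1/q$. By (9) and (10),

$$k^2H(i,j)\ge k^2H(i,i+1)\ge m_0\big[(1-1/q)\,q^{-2i}-(1+\nu)\,r^{2i}\big].$$

It therefore suffices to prove that $(1+\nu)r^2\le(q-1)/q^3$.

The inequalities $m_b\le(1+\nu)m_0$ and $c_b\ge c_0e^{4\nu}$ imply

$$(1+\nu)r^2\le\frac{q-1}{q^3}\Big(\frac{e^{-\nu}(1-r)}{1-q^{-2}}\Big)^2 .$$

The last factor is at most one if $r\ge q^{-2}$ or $\nu\ge1$. In the remaining case, $(1+\nu)r^2<2q^{-4}\le(q-1)/q^3$. ∎

### C. Estimates for Continuous-Time Single Integrators

Here the nonzero poles are $p_j=(-1)^{j+1}(j-\frac12)\pi$, with $c_p=1/|p|$.

**Curvature.** From $(\log\varphi)'=\sec\lambda-1/\lambda$ we obtain $\varphi''(\beta)=2C_*^2=2a$ and $\varphi'''(\beta)=-C_*/\beta$. The poles $0$ and $b$ alone give

$$\varphi''''(\lambda)\ge12\big(\lambda^{-5}+(b-\lambda)^{-5}\big)\ge24(4/\pi)^5>80 .$$

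Consequently,

$$\mu:=\min\varphi''\ge2a-\frac{(C_*/\beta)^2}{160}>0.994\cdot2a .\tag{11}$$

Since $\varphi(\lambda)-\mu\lambda^2/2$ is convex, symmetric matrices $K,K^0$ with spectra in $(0,b)$ satisfy

$$\operatorname{tr}\varphi(K)\ge\operatorname{tr}\varphi(K^0)+\operatorname{tr}\big[\varphi'(K^0)(K-K^0)\big]+\tfrac\mu2\|K-K^0\|_F^2 .\tag{12}$$

**Operators on Trees.** Let $A$ be a bounded symmetric operator on a tree, with diagonal entries $a_v$ and off-diagonal entries $\pm w_{uv}$. Orient the edges away from a root. The off-diagonal part becomes $T+T^\top$, where the columns of $T$ have disjoint supports. Its norm is therefore at most

$$2\max_v\Big(\sum_uw_{uv}^2\Big)^{1/2}.\tag{13}$$

Suppose that $A$ is positive with bounded inverse, and put $z_v=1/(A^{-1})_{vv}$. Then Aomoto's identity [14] holds:

$$a_v=z_v+z_v\sum_u\Upsilon\Big(\frac{w_{uv}^2}{z_uz_v}\Big),\qquad \Upsilon(t)=\frac{\sqrt{1+4t}-1}2 .\tag{14}$$

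To verify it, let $z_{u\to v}$ be the value of $z_u$ after the edge $uv$ is deleted, and put $t=w_{uv}^2/(z_{u\to v}z_{v\to u})$. Schur complements give

$$z_v=a_v-\sum_u\frac{w_{uv}^2}{z_{u\to v}},\qquad z_v=(1-t)z_{v\to u},\qquad z_u=(1-t)z_{u\to v}.$$

Hence $w_{uv}^2/z_{u\to v}=z_v\,t/(1-t)$, and $t/(1-t)=\Upsilon(w_{uv}^2/(z_uz_v))$.

**Regular Trees of Large Degree.** Put $\rho(z,w)=z\Upsilon(w^2/z^2)=\sqrt{z^2/4+w^2}-z/2$. By (14), $\Phi_n(x,w)=\sum_pc_p/z_p$, where $z=z_p$ solves

$$|x-p|=z+n\rho(z,w)=z+\frac{nw^2}{z/2+\sqrt{z^2/4+w^2}} .\tag{15}$$

By the implicit function theorem, applied uniformly in $p$, $\Phi_n$ is an analytic function of $(x,nw^2,w^2)$ near $(\beta,0,0)$. Near this point,

$$\Phi_n(x,w)=\varphi(x)+\tfrac12\varphi''(x)\,nw^2+O\big((nw^2)^2\big).\tag{16}$$

Set $w=x/n$ and apply the same theorem to the stationarity equation in $x$. It follows that $nk_n$ and $F(n)$ are analytic in $1/n$ near zero, with

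$$nk_n=\beta+O(1/n),\qquad F(n)=C_*+\frac{a\beta^2}n+O(n^{-2}),\qquad F''(n)\sim\frac{2a\beta^2}{n^3}.\tag{17}$$

This proves (7). At the point $(nk_n,k_n)$, stationarity also gives

$$y_n:=-\partial_x\Phi_n=\frac1n\,\partial_w\Phi_n\sim\frac{2a\beta}n .\tag{18}$$

### D. Proof of Proposition 2

All implied constants, and the positive constants $c',C'$, are absolute. The notation $o(\cdot)$ refers to $d\to\infty$ and is uniform in $N$ and $K$.

By (17), $\gamma\sim a\beta^2/d^2$, $y\sim2a\beta/d$, and $J=C_*+y\beta+O(y^2)$. The increments of $\Gamma$ are at least $\gamma'=\gamma-d^{-4}>0$. By (11), for large $d$,

$$2\mu\gamma'\ge0.994\,y^2 .\tag{19}$$

Suppose that the proposition fails. Take the smallest size $N$ for which it fails, and let $K$ minimize $\mathcal L$ at that size. A minimizer exists because $\mathcal L$ is lower semicontinuous and $\varphi$ diverges at $0$ and $b$. Write $x_v=K_{vv}$.

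**Step 1: Deleting One Agent.** Let $U$ consist of one or two agents, and let $K'$ be the principal submatrix on the others. By minimality, $\mathcal L(K)<0\le\mathcal L(K')$, where the empty matrix has $\mathcal L=0$.

For $v\in U$, let $\mathbf w_v$ be the vector of gains from $v$ to agents outside $U$, and let $n_v$ be its number of nonzero entries. Let $w_U$ be the gain inside $U$, or zero if $|U|=1$. We use

$$\psi(h+w)\le\psi(h)+1.001\,y|w|,\qquad \psi(h)\ge0.9\,yh,\qquad \|\mathbf w_v\|_1\le\sqrt{n_v}\,\|\mathbf w_v\| .$$

Comparing $\mathcal L(K)$ with $\mathcal L(K')$ then gives

$$\operatorname{tr}\varphi(K)-\operatorname{tr}\varphi(K')+\sum_{v\in U}\Big[2\gamma'n_v-1.901\,y\sqrt{n_v}\,\|\mathbf w_v\|+0.9\,y(x_v-|w_U|)\Big]\le|U|\,(C_*+y\beta)+O(y^2).\tag{20}$$

Take $U=\{v\}$. Applying (12) with $K^0=x_v\oplus K'$ bounds the trace difference from below by $\varphi(x_v)+\mu\|\mathbf w_v\|^2$. By (19),

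$$1.901\,y\sqrt{d_v}\,\|\mathbf w_v\|\le0.96\big(2\gamma'd_v+\mu\|\mathbf w_v\|^2\big).$$

Thus $\varphi(x_v)-C_*+0.04\,(2\gamma'd_v+\mu\|\mathbf w_v\|^2)=O(y)$. For every agent, this implies

$$x_v=\beta+O(\sqrt y),\qquad \sum_uw_{uv}^2=O(y),\qquad d_v=O(1/y).\tag{21}$$

**Step 2: No Gain Is Negative.** Take $U=\{u,v\}$, and put $W=[\mathbf w_u\ \mathbf w_v]$, $R_p=|K'-p|^{-1}$, and $g_p=1/|\beta-p|\le1/\beta$. Define

$$X=\sum_pc_p\operatorname{tr}\big[W^\top(g_p^2R_p+g_pR_p^2)W\big].$$

The function of $K'$ appearing here is $\varphi'(\lambda)/(\lambda-\beta)\ge\mu$. Hence $X\ge\mu\|W\|_F^2$.

Let $K_U$ be the block of $K$ on $U$, and put $Y_p=|K_U-p|^{-1}$. Block inversion gives

$$\operatorname{tr}\varphi(K)-\operatorname{tr}\varphi(K')=\sum_pc_p\operatorname{tr}\big[(Y_p^{-1}-W^\top R_pW)^{-1}(I+W^\top R_p^2W)\big].$$

The inverse on the right dominates $Y_p+Y_pW^\top R_pWY_p$, and $Y_p=g_p(I+o(1))$ by (21). The trace difference is therefore at least $2C_*+(1-o(1))X$.

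Completing the square and using (19) gives

$$2\gamma'n_v-1.901\,y\sqrt{n_v}\,\|\mathbf w_v\|\ge-0.909\,\mu\|\mathbf w_v\|^2 ,$$

and likewise for $u$. So (20) yields $(0.091-o(1))X\le0.2\,y\beta+o(y)$. For large $d$,

$$X\le2.2\,y\beta .\tag{22}$$

In particular, $W^\top R_pW$ and $W^\top R_p^2W$ are $O(y)$ uniformly in $p$. For $p=0,b$ this follows from (22), and for the other poles it follows from $\|R_p\|\le1$.

Suppose now that $w_{uv}=-t<0$. Let $K^0$ be $K$ with the entries $uv$ and $vu$ set to zero. The Schur complements

$$Z_p^{-1}=\operatorname{diag}(|x_u-p|,|x_v-p|)-W^\top R_pW$$

are positive definite, so the spectrum of $K^0$ lies in $(0,b)$.

The block of $|K^0-p|^{-2}$ on $U$ is $Z_p(I+W^\top R_p^2W)Z_p$. Its off-diagonal entry equals

$$\mathbf w_u^\top(g_p^2R_p^2+2g_p^3R_p)\mathbf w_v+g_p^2\,o(y).$$

We have $\varphi'(K^0)=-\sum_p\epsilon_pc_p|K^0-p|^{-2}$ and $\sum_pc_pg_p^3=a$. We also have the scalar inequality

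$$gR^2+2g^2R\le\tfrac43(gR^2+g^2R)+\tfrac13g^3\qquad(g,R>0).$$

These facts, Cauchy–Schwarz, and (22) give

$$|\varphi'(K^0)_{uv}|\le\frac1{2\beta}\Big(\frac43+\frac a{3\mu}\Big)X+o(y)<1.7\,y .$$

Passing from $K^0$ to $K$ raises $h_u$ and $h_v$ by $t$ and adds one link. By (12) and (19),

$$\mathcal L(K)-\mathcal L(K^0)\ge-3.4\,yt+\mu t^2+1.8\,yt+2\gamma'\ge\big(2\sqrt{0.994}-1.6\big)yt>0 .$$

This contradicts the choice of $K$. Hence all gains are nonnegative.

**Step 3: Removing Cycles.** Let $\tilde K$ be the lift of $K$ to the universal covering forest of its graph. We identify each agent with one of its lifts. By (13) and (21), the spectrum of $\tilde K$ lies within $O(\sqrt y)$ of $\beta$.

Since $\beta<3/4$, the matrix $Q=\frac34I-K$ has nonnegative entries. By Perron–Frobenius, its spectral radius is its largest eigenvalue, which is below $3/4$.

For $|s|<3/4$, expand $\varphi(\frac34-s)=\sum_j\varphi_js^j$. By (2),

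$$\varphi_j\ge\tfrac12\big(\tfrac43\big)^{j+1}-\sum_{p>0}c_p\big(p-\tfrac34\big)^{-j-1}.$$

For $j=3$, the first term exceeds $1.58$ and the sum is below $1.41$. Since $p-\frac34>\frac34$ for all $p>0$, we get $\varphi_j>0$ for every $j\ge3$.

Closed walks in the cover project injectively to closed walks in the graph. Hence $(Q^j)_{vv}\ge(\tilde Q^j)_{vv}$, with equality for $j\le2$. Therefore

$$\operatorname{tr}\varphi(K)\ge\sum_v\varphi(\tilde K)_{vv}.\tag{23}$$

**Step 4: Comparison with Regular Trees.** Put $S_v=\sum_uw_{uv}$ and $\bar w_v=S_v/d_v$, with $\bar w_v=0$ if $d_v=0$. Call $v$ *typical* if $|d_v/d-1|\le1/2000$. Choose the reference point

$$(x_v^\circ,w_v^\circ)=\begin{cases}(d_vk_{d_v},\,k_{d_v})&\text{if $v$ is typical},\\ (x_v,\,\bar w_v)&\text{otherwise}.\end{cases}$$

Put $\theta_v=(x_v^\circ,w_v^\circ,d_vw_v^{\circ2})$. In both cases $x_v^\circ=\beta+O(\sqrt y)$ and $d_vw_v^{\circ2}=O(y)$.

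Let $T_v$ be the value at $(x_v,\bar w_v)$ of the tangent plane to $\Phi_{d_v}$ at the reference point. We claim that

$$\sum_v\varphi(\tilde K)_{vv}\ge\sum_vT_v+\sum_{\text{links}}\Big[c'(w_u^\circ-w_v^\circ)^2-C'w_{uv}^2\|\theta_u-\theta_v\|^2\Big].\tag{24}$$

We prove this one pole at a time. Fix $p$, and divide $|\tilde K-p|$ and the reference operators by $|\beta-p|$. Until we undo this scaling, $w$ and $w^\circ$ denote scaled gains, and $a_v$ and $a_v^\circ$ denote scaled diagonal entries. Let $z_v$ and $z_v^\circ$ be the corresponding quantities in (14) and (15). By (13), all of $a_v,a_v^\circ,z_v,z_v^\circ$ equal $1+O(\sqrt y)$.

Define

$$M_v=\frac1{z_v^{\circ2}\big(1+d_v\,\partial_z\rho(z_v^\circ,w_v^\circ)\big)}=1+O(\sqrt y),\qquad \Psi_v\big(z,(w_u)\big)=\frac1z+M_v\Big(z+\sum_u\rho(z,w_u)\Big),$$

where $u$ ranges over the neighbors of $v$. At the reference point, $\partial_z\Psi_v=0$.

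The Hessian of $\Psi_v$ in a direction $(\dot z,\dot w)$ is

$$\frac{2\dot z^2}{z^3}+M_v\sum_u\frac{(z\dot w_u-w_u\dot z)^2}{4(z^2/4+w_u^2)^{3/2}} .$$

On the segment between the reference point and the actual point, $z=1+o(1)$ and $\sum_uw_u^2=o(1)$. Since $(z\dot w_u-w_u\dot z)^2\ge\frac12z^2\dot w_u^2-w_u^2\dot z^2$, the Hessian is bounded below there by a positive absolute constant. Taylor's theorem gives

$$\Psi_v\big(z_v,(w_{uv})\big)-M_va_v\ge T_{v,p}+c'\Big[(z_v-z_v^\circ)^2+\sum_u(w_{uv}-w_v^\circ)^2\Big],\tag{25}$$

where

$$T_{v,p}=\frac1{z_v^\circ}-M_v(a_v-a_v^\circ)+M_vd_v\,\partial_w\rho(z_v^\circ,w_v^\circ)\,(\bar w_v-w_v^\circ).$$

Implicit differentiation of (15) shows that $T_{v,p}$ is the tangent-plane value of the scaled regular-tree resolvent.

By (14), the left-hand sides of (25) sum to $\sum_v1/z_v-\sum_{\text{links}}\mathcal E_{uv}$, where

$$\mathcal E_{uv}=M_uz_u(\Upsilon_{uv}-\Upsilon_{uu})+M_vz_v(\Upsilon_{uv}-\Upsilon_{vv}),\qquad \Upsilon_{ij}=\Upsilon\Big(\frac{w_{uv}^2}{z_iz_j}\Big).$$

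The first-order terms in this error cancel. Indeed,

$$\mathcal E_{uv}=M_uz_u(2\Upsilon_{uv}-\Upsilon_{uu}-\Upsilon_{vv})+(M_vz_v-M_uz_u)(\Upsilon_{uv}-\Upsilon_{vv}).$$

The first bracket is a second difference of the function $s\mapsto\Upsilon(w_{uv}^2e^s)$, whose first two derivatives are $O(w_{uv}^2)$ for bounded $s$. Hence

$$|\mathcal E_{uv}|\le C'w_{uv}^2\big[(z_u-z_v)^2+(M_u-M_v)^2\big].$$

By (15), $z_v^\circ$ and $M_v$ are Lipschitz functions of $\theta_v$, uniformly in $p$. Thus

$$|\mathcal E_{uv}|\le C'w_{uv}^2\big[(z_u-z_u^\circ)^2+(z_v-z_v^\circ)^2+\|\theta_u-\theta_v\|^2\big].$$

The first two terms are absorbed by (25), because $\sum_uw_{uv}^2=o(1)$. Also,

$$(w_{uv}-w_u^\circ)^2+(w_{uv}-w_v^\circ)^2\ge\tfrac12(w_u^\circ-w_v^\circ)^2 .$$

We now undo the scaling and sum over $p$ with weights $c_p$. Both link terms acquire the factor $\sum_pc_p|\beta-p|^{-3}=a$. This proves (24).

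**Step 5: Conclusion.** Let $v$ be typical, with degree $n$. By (18), $T_v=F(n)-y_nh_v$. For large $d$ we have $0.9\,y\le y_n\le1.001\,y$, so $\psi(h_v)\ge y_nh_v$.

The function $F(n)+\gamma n$ equals $J$ at $n=d$ and $n=d+1$. By (17), it exceeds $J$ by at least $c'd^{-3}$ at every other typical degree. Hence

$$T_v+\Gamma(d_v)+\psi(h_v)-J\ge0 .$$

Now let $v$ be atypical, with degree $n$, and put $w_*=\sqrt{\gamma/a}\sim\beta/d$. By (16), $T_v\ge C_*+aS_v^2/n-o(y)$. Since $\psi(h)\ge yh+0.001\,y|h|$ and $h_v=\beta-S_v+o(1)$,

$$T_v+\Gamma(n)+\psi(h_v)-J\ge\frac{a(S_v-nw_*)^2}n+0.001\,y\,|S_v-\beta|-o(y).$$

For $n=0$, the fractions are read as zero.

Because $v$ is atypical, $|nw_*-\beta|\ge\beta/2000-o(1)$. So one of $|S_v-nw_*|$ and $|S_v-\beta|$ is at least $\beta/5000$. Since $n=O(1/y)$, the right-hand side is at least $c'y$.

It remains to control the link terms in (24).

- If both endpoints are typical, (17) gives $\|\theta_u-\theta_v\|\le C'|w_u^\circ-w_v^\circ|$. Indeed, $\theta$ is analytic in $1/n$, and $k_n$ has derivative $\beta\ne0$ at $1/n=0$. Since $w_{uv}^2=O(y)$, such a link contributes a nonnegative amount.
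- For every other link, $\|\theta_u-\theta_v\|^2=O(y)$. By (21), all links at an atypical agent together cost $O(y^2)$, which its surplus $c'y$ covers.

Combining these bounds with (23) and (24) gives $\mathcal L(K)\ge0$. This contradiction completes the proof. ∎
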